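# DOUBLY ROBUST ESTIMATION OF CONDITIONAL TREATMENT EFFECTS: A SHORT PROOF OF THE COMMON LIMIT LAW

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ye, Guo and Zhu (2020) studied nine doubly robust estimators of the conditional average treatment effect, in which the propensity score and the outcome regressions are fitted parametrically, nonparametrically or after dimension reduction. Their main theorem says that, under correct specification, all nine have the same linear expansion and the same normal limit. We give a short proof that treats them together. Writing the first-step kernel as a Fourier integral reduces the effect of reusing the sample to one application of the Cauchy–Schwarz inequality. No uniform convergence rates for kernel estimators, U-statistic theory or entropy bounds are imported, and estimated index matrices are handled in full. The regularity conditions that the original proof uses implicitly are written out.

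*Key words and phrases:* Asymptotic linearity, Conditional average treatment effect, Doubly robust estimation, Fourier inversion.

## 1. Introduction

In the potential outcome framework (Rosenbaum and Rubin (1983)), the conditional average treatment effect (CATE) describes how the effect of a treatment varies with a few chosen covariates. Its estimation starts from nuisance functions of all the covariates. Abrevaya, Hsu and Lieli (2015) and Zhou and Zhu (2021) worked with the propensity score, and Li, Zhou and Zhu (2020) with the outcome regressions. Lee, Okui and Whang (2017) combined parametric fits of both in the doubly robust score of Robins, Rotnitzky and Zhao (1994).

Ye, Guo and Zhu (2020), cited below as YGZ, allowed each of the two nuisance components to be parametric, nonparametric or semiparametric. Their Theorem 1 states that the nine resulting estimators behave as if the nuisance functions were known. It is the benchmark for their study of misspecification, and it is the result proved here.

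The difficulty is that the same observations are used to fit the nuisance functions and to evaluate the score. One must therefore bound sums of residuals multiplied by estimation errors that depend on those residuals. YGZ quote uniform convergence rates, infer independence from a zero conditional mean, and apply the central limit theorem. This step needs a further argument. In their term $J_{23}$, for instance, the fitted regression depends on the treatment indicators that form the residuals.

We know of no later proof of this theorem, but the same difficulty has been met in related problems. Sample splitting removes it by changing the estimator; see Chernozhukov et al. (2018), Kennedy (2023) and, with dimension reduction, Choi, Tang and Li (2026). Without splitting, Fan et al. (2022) impose entropy conditions, while Chen, Syrgkanis and Austern (2022) and Juergens (2026) require stability under replacement or deletion of observations. Such conditions would still have to be checked for ratios of kernel sums with an estimated index. Rothe and Firpo (2019) analyse kernel first steps in unconditional problems, and Huang and Yang (2020) use degenerate U-processes for another dimension reduction estimator of CATE.

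Our tool is older. Parzen (1962) proved uniform consistency of kernel density estimators by Fourier inversion, and Bierens (1983) did so for regression. Fourier integrals have also been used to separate the arguments of V-statistics (Zhou (2014); Shen, Han and Witten (2020)). The decomposition of the doubly robust score and the Taylor expansion in an estimated index are standard as well. What we add is the following.

- Parzen's argument also bounds the sums created by sample reuse. For a smoother of dimension $q$ and bandwidth $h$ it needs $nh^{2q}\to\infty$, which the conditions of YGZ already imply.
- Given uniform consistency, the quadratic remainders need only a variance calculation, so no sharp uniform rate is required.
- Each nuisance estimator is checked on its own, against a single criterion. The nine combinations then follow from one identity.

Table 1 compares the two proofs.

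**Table 1.** Steps in the proof of Theorem 1

| Step | YGZ | This paper |
|---|---|---|
| Nine combinations | Three expansions with ten remainders; six cases by analogy | One identity with three terms |
| Accuracy of kernel fits | Quoted uniform rates | Second moments, computed here |
| Reuse of the sample | Appeal to independence | Cauchy–Schwarz |
| Estimated index matrices | Referred to earlier work | One Taylor expansion |

Sections 2 and 3 set up the model and the estimators. Section 4 states the theorem and compares its hypotheses with the original ones, and Section 5 concludes. The technical conditions and the proof are in Section 6.

## 2. Framework and Notation

We observe $W=(X^\top,Y,D)^\top$, where $X\in\mathbb R^d$ holds the covariates, $D\in\{0,1\}$ is the treatment, and $Y=DY(1)+(1-D)Y(0)$ for potential outcomes $Y(1)$ and $Y(0)$. The nuisance functions are $p(X)=P(D=1\mid X)$ and $m_t(X)=E\{Y(t)\mid X\}$, $t=0,1$. Two conditions hold throughout.

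**(C1)** $W_1,\dots,W_n$ are independent copies of $W$.

**(C2)** $(Y(1),Y(0))\perp D\mid X$, the support $\mathcal X$ of $X$ is compact, and $p$ is bounded away from $0$ and $1$.

Let $X_1$ be a subvector of $X$ of dimension $k$, $1\le k<d$, with density $f$. Its value in the $i$th observation is $X_{1i}$. The target is
$$\tau(x_1)=E\{Y(1)-Y(0)\mid X_1=x_1\}.$$
For vectors, $|\cdot|$ is the maximum norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 3. Doubly Robust Estimation

The doubly robust score is
$$\Psi=\frac{D\{Y-m_1(X)\}}{p(X)}-\frac{(1-D)\{Y-m_0(X)\}}{1-p(X)}+m_1(X)-m_0(X).$$
By (C2), $E(\Psi\mid X_1)=\tau(X_1)$. Let $\Psi_i$ be the score of $W_i$, and let $\widehat\Psi_i$ be its version with fitted functions $\widehat p,\widehat m_1,\widehat m_0$. For a kernel $K$ and a bandwidth $h_1$, the estimator is
$$\widehat\tau(x_1)=\frac{\sum_{i=1}^n\widehat\Psi_i\,K\{(X_{1i}-x_1)/h_1\}}{\sum_{i=1}^nK\{(X_{1i}-x_1)/h_1\}}.$$

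Each $g\in\{p,m_1,m_0\}$ is fitted on the whole sample. The *parametric* fit uses a correctly specified model. The other two fits are kernel fits of the form
$$\widehat g(x)=\frac{\sum_{j=1}^nR_j\,L\{\widehat B^\top(X_j-x)/h\}}{\sum_{j=1}^nS_j\,L\{\widehat B^\top(X_j-x)/h\}},\tag{3.1}$$
where $L$ is a kernel of order $s$ on $\mathbb R^q$, and
$$(R,S)=(D,1)\ \text{ for } g=p,\qquad (R,S)=\big(Y\,1\{D=t\},\,1\{D=t\}\big)\ \text{ for } g=m_t .$$
The *nonparametric* fit has $q=d$ and $\widehat B=B=I_d$. For the *semiparametric* fit, $g(x)$ depends only on $B^\top x$ for some $d\times q$ matrix $B$, and $\widehat B$ estimates $B$.

The objects $L,s,h,q,B$ may differ among the three functions. A ratio with zero denominator may be given any value, since the proof shows that this event has probability tending to zero.

## 4. Asymptotic Properties

Put $\sigma_1^2(x_1)=\operatorname{Var}(\Psi\mid X_1=x_1)$. The remaining conditions are listed in Section 6.1.

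**Theorem 1.** *Assume (C1)–(C4), (A1), (A2), (B1) and (D1)–(D3). Whichever of the three fits is used for each nuisance function,*
$$\sqrt{nh_1^k}\,\{\widehat\tau(x_1)-\tau(x_1)\}=\frac1{\sqrt{nh_1^k}\,f(x_1)}\sum_{i=1}^n\{\Psi_i-\tau(x_1)\}K\Big(\frac{X_{1i}-x_1}{h_1}\Big)+o_p(1),$$
*and*
$$\sqrt{nh_1^k}\,\{\widehat\tau(x_1)-\tau(x_1)\}\xrightarrow{d}\mathcal N\big(0,V_1(x_1)\big),\qquad V_1(x_1)=\frac{\sigma_1^2(x_1)\int K^2(u)\,du}{f(x_1)}.$$

**Remark 1.** The estimators and both conclusions are those of YGZ's Theorem 1. For an independent sample, our conditions in groups (C), (A) and (B) follow from their listed conditions. Group (D) spells out regularity that their proof relies on but their list omits, such as smoothness of $\tau$ and control of the first-step bias. Section 6.1 locates each use. The list cannot be read without such additions, as two counterexamples in Section 6.3 show.

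**Remark 2.** Several original requirements are not needed. These are differentiability of $K$, the bandwidth comparison $h^{2s}h_1^{-2s-k}\to0$, and the logarithm in $(\ln n)/(nh^{s+d})\to0$. In the last condition we also replace $d$ by $\max(q,2)$. Thus the bandwidth requirements for a semiparametric fit do not involve the full dimension.

## 5. Conclusion

The nine estimators share one limit because each nuisance error has three properties. It is uniformly small, its weighted sum of squares is small, and it is asymptotically orthogonal to residuals. For kernel fits, one Fourier formula gives the first and the third, and a variance calculation gives the second. The argument uses correct specification to centre the residuals. We have not treated the separate theorems of YGZ on misspecified models.

## 6. Supplementary Material

### 6.1 Technical Conditions

Fix $\kappa>0$. Conditions on $L,h,B$ apply to each kernel fit in use, and $\bar q=\max(q,2)$.

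**(C3)** $f$ is bounded. On its support it is positive and $s_1$ times continuously differentiable.

**(C4)** $E\{Y(t)^2\mid X_1\}$ is bounded for $t=0,1$.

**(A1)** $K$ has order $s_1$: it integrates to one, its moments of degrees $1,\dots,s_1-1$ vanish, and $\int(1+|u|^{s_1})|K(u)|\,du<\infty$. Also $\int|K|^{2+\kappa}<\infty$. The kernel $L$ vanishes outside $[-1,1]^q$ and has $s+1$ continuous derivatives, where $s\ge q$.

**(A2)** $h_1\to0$, $nh_1^k\to\infty$ and $nh_1^{2s_1+k}\to0$. Also $h\to0$, $nh^{s+\bar q}\to\infty$ and $nh_1^kh^{2s}\to0$.

**(B1)** $\widehat B-B=O_p(n^{-1/2})$.

Since $\bar q\le d$, the bandwidth conditions of YGZ imply (A2). In (B1), $\widehat B$ may depend on the sample in any way. The conditions left implicit in YGZ are as follows.

**(D1)** The point $x_1$ is interior to the support of $X_1$, and $\tau$ is $s_1$ times continuously differentiable near it. The function $\sigma_1^2$ is continuous at $x_1$, and $E(|\Psi|^{2+\kappa}\mid X_1)$ is bounded.

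**(D2)** $m_0$ and $m_1$ are bounded. Each parametric fit satisfies $\sup_{\mathcal X}|\widehat g-g|=O_p(n^{-1/2})$.

**(D3)** Each kernel fit satisfies the following.

(i) $B^\top X$ has a bounded density. Moreover, either $E(R^2\mid B^\top X)$ is bounded or $X$ has a bounded density.

(ii) With $F_U(x)=h^{-q}E[U\,L\{B^\top(X-x)/h\}]$, we have $\inf_{\mathcal X}F_S\ge c$ for large $n$, and
$$\sup_{\mathcal X}|F_R-gF_S|=o\{(nh_1^k)^{-1/4}\}.$$

YGZ use (D1) in their Section 7.2 to bound the bias term $I_2$, to pass to the limit in the variance, and to check Lyapunov's condition. They state the $2+\kappa$ moment unconditionally, but use it as a conditional bound when they factor the expectation. The rate in (D2) opens their Scenario 1, and $m_t$ is bounded whenever it is continuous on $\mathcal X$.

Condition (D3) replaces the uniform rate $O_p\{h^s+(\ln n/(nh^q))^{1/2}\}$ that opens their Scenarios 2 and 3. The standard derivation of that rate (see Hansen (2008)) needs a bounded density, bounded conditional moments, a denominator bounded away from zero, and a bias of order $h^s$. Condition (D3) asks for less, since by (A2) a bias of order $h^{s/2}$ suffices. The second sentence of (D3)(i) is automatic for the propensity score and for all nonparametric fits. Near the boundary of $\mathcal X$, (D3)(ii) is a real restriction for higher-order kernels, as is the stronger bias bound used by YGZ.

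### 6.2 Proof of Theorem 1

Write $N=nh_1^k$ and $w_i=N^{-1/2}K\{(X_{1i}-x_1)/h_1\}$. If $E(|Z|\mid X_1)$ is bounded, then a change of variables and the boundedness of $f$ give
$$\sup_{a\in\mathbb R^k}E\big[|Z|\,|K\{(X_1-a)/h_1\}|^\ell\big]\le Ch_1^k,\qquad 1\le\ell\le2+\kappa .\tag{6.1}$$
By (C4), this applies to $Z=1+Y^2$. For each kernel fit, (A2) and $s\ge q$ give
$$nh^{q+\bar q}\to\infty,\qquad\frac{\sqrt N}{nh^{\bar q}}=\frac{\sqrt N\,h^s}{nh^{s+\bar q}}\to0 .\tag{6.2}$$

**Step 1: Negligible errors.** In Steps 1 and 2, fix one nuisance function $g$. Set $H=1+|Y|$ if $g=p$, and $H=1$ otherwise. By (6.1),
$$E\sum_i|w_i|H_i\le C\sqrt N,\qquad E\sum_iw_i^2H_i^2\le C.\tag{6.3}$$
A *residual* is a function $\xi$ of $W$, possibly depending on $n$, with $E(\xi\mid X)=0$ and $|\xi|\le CH$. Call a random function $r=r_n$ on $\mathcal X$ *negligible* if the three quantities
$$\text{(a)}\ \ \sup_{\mathcal X}|r|,\qquad\text{(b)}\ \ \sum_i|w_i|H_i\,r(X_i)^2,\qquad\text{(c)}\ \ \sum_iw_i\xi_i\,r(X_i)$$
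are $o_p(1)$, the last for every residual $\xi$. We use four rules.

*(R1) Negligibility is preserved by finite sums, by $O_p(1)$ scalar factors, and by multiplication by uniformly bounded nonrandom functions.* In (c), such a function is absorbed into $\xi$.

*(R2) A nonrandom $r$ with $\sup|r|=o(N^{-1/4})$ is negligible.* This follows from (6.3), because the terms in (c) are independent and centred.

*(R3) If $\sup|r|$ and $\sum_i|w_i|H_i|r(X_i)|$ are $o_p(1)$, then $r$ is negligible.* This is immediate from the definition.

*(R4) Let $u,v$ be nonrandom functions with $|u|\le C$ and $v\ge c$. If $\widehat u-u$ and $\widehat v-v$ are negligible, so is $\widehat u/\widehat v-u/v$.* Indeed, $r=(\widehat u-u)/v-u(\widehat v-v)/v^2$ is negligible by (R1), and
$$\frac{\widehat u}{\widehat v}-\frac uv=r-\frac{r\,(\widehat v-v)}{\widehat v}.$$
By (a), $\inf\widehat v\ge c/2$ with probability tending to one. The last term then satisfies (R3), by (a), (b) and Cauchy–Schwarz.

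**Step 2: Every fit has a negligible error.** For a kernel fit, define
$$G_{U,M}(x)=\frac1{nh^q}\sum_jU_j\,M\Big(\frac{B^\top(X_j-x)}h\Big),\qquad Q(x)=\frac1{nh^q}\sum_j(1+R_j^2)\,I_j(x),$$
where $I_j(x)=1\{|B^\top(X_j-x)|\le2h\}$. Here $M$ is $L$ or one of its first partial derivatives, and $U$ is $R$, $S$, or one of these multiplied by a coordinate of $X$. In all cases $|U|\le C(1+|R|)$ and $E(U\mid X)$ is bounded. Since $B^\top X$ has a bounded density, the function $\overline G_{U,M}(x)=EG_{U,M}(x)$ is bounded uniformly in $x$ and $n$.

**Lemma 1.** $E\sum_i|w_i|H_i\,Q(X_i)\le C\sqrt N$.

**Proof.** Let $e_{ij}=E\{|w_i|H_i(1+R_j^2)I_j(X_i)\}$. As $H(1+R^2)\le C(1+Y^2)$, (6.1) gives $e_{ii}\le C\sqrt N/n$. Since $nh^q\to\infty$, it suffices to show that $e_{ij}\le Ch^q\sqrt N/n$ for $i\ne j$.

If $E(R^2\mid B^\top X)$ is bounded, integrating over $W_j$ gives a factor $Ch^q$, and (6.1) gives the rest.

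Otherwise $g\ne p$, so $H=1$, and $X$ has a bounded density. Integrate over $X_i=X_j+y$. The increment $y$ lies in $\mathcal A=\{y:|y|\le\operatorname{diam}\mathcal X,\ |B^\top y|\le2h\}$, which has volume $O(h^q)$ because $B$ has rank $q$. With $y_1$ the subvector of $y$ corresponding to $X_1$, (6.1) yields
$$e_{ij}\le\frac C{\sqrt N}\int_{\mathcal A}E\Big\{(1+R^2)\Big|K\Big(\frac{X_1+y_1-x_1}{h_1}\Big)\Big|\Big\}\,dy\le\frac{Ch^q\sqrt N}n.\qquad\Box$$

The next lemma deals with the reuse of the sample.

**Lemma 2.** *The function $r=G_{U,M}-\overline G_{U,M}$ is negligible.*

**Proof.** The function $M$ has compact support and $q$ continuous derivatives. By Plancherel's theorem, its Fourier transform $\phi$ satisfies $(1+|\omega|)^q\phi\in L^2(\mathbb R^q)$. Since $(1+|\omega|)^{-q}\in L^2(\mathbb R^q)$, we have $\phi\in L^1$. Normalize $\phi$ so that $M(z)=\int\phi(\omega)e^{\mathrm i\omega^\top z}d\omega$, and put $\chi_\omega(x)=e^{\mathrm i\omega^\top B^\top x/h}$. Then
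$$r(x)=h^{-q}\int\phi(\omega)\,\nu(\omega)\,\chi_{-\omega}(x)\,d\omega,\qquad\nu(\omega)=\frac1n\sum_jU_j\chi_\omega(X_j)-E\{U\chi_\omega(X)\}.$$
For a residual $\xi$, let $\mu(\omega)=\sum_iw_i\xi_i\chi_{-\omega}(X_i)$. Each of $\nu(\omega)$ and $\mu(\omega)$ is a sum of independent centred terms, and $|\chi_\omega|=1$. Hence, for all $\omega$, $E|\nu(\omega)|^2\le C/n$, and $E|\mu(\omega)|^2\le C$ by (6.3). Whatever the dependence between the two sums, Cauchy–Schwarz gives
$$E\sup_{\mathcal X}|r|+E\Big|\sum_iw_i\xi_i\,r(X_i)\Big|\le h^{-q}\int|\phi(\omega)|\,E\big[|\nu(\omega)|\{1+|\mu(\omega)|\}\big]\,d\omega\le\frac C{\sqrt{nh^{2q}}}.$$
This tends to zero by (6.2), which proves (a) and (c).

For (b), write $r(X_i)=n^{-1}\sum_j\big[h^{-q}U_jM\{B^\top(X_j-X_i)/h\}-\overline G_{U,M}(X_i)\big]$. Given $W_i$, the term $j=i$ is constant, and the others are independent and centred. Adding their second moments gives
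$$E\{r(X_i)^2\mid W_i\}\le\frac C{n^2h^{2q}}\sum_jE\{(1+R_j^2)I_j(X_i)\mid W_i\}=\frac C{nh^q}\,E\{Q(X_i)\mid W_i\}.$$
By Lemma 1 and (6.2), the expectation of (b) is at most $C\sqrt N/(nh^q)\to0$. $\Box$

**Lemma 3.** *For each of the three fits, $\widehat g-g$ is negligible.*

**Proof.** A parametric fit satisfies (R3), by (D2), (6.3) and $N/n\to0$.

For a kernel fit and $U\in\{R,S\}$, let $\widehat G_U$ be $G_{U,L}$ with $\widehat B$ in place of $B$, so that $\widehat g=\widehat G_R/\widehat G_S$. We first show that $\widehat G_U-G_{U,L}$ is negligible. For the nonparametric fit this difference is zero.

Put $\delta=1/(\sqrt n\,h)$, which is $o(N^{-1/4})$ by (6.2). By (B1) and compactness of $\mathcal X$, replacing $B$ by $\widehat B$ moves the argument of $L$ by $O_p(\delta)$, uniformly in $j$ and $x$. With superscripts denoting coordinates, Taylor's formula gives
$$\widehat G_U(x)-G_{U,L}(x)=\sum_{a=1}^d\sum_{b=1}^q\sqrt n\,(\widehat B-B)_{ab}\big\{\delta\,G_{UX^{(a)},\partial_bL}(x)-x^{(a)}\delta\,G_{U,\partial_bL}(x)\big\}+\rho(x).$$
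Each $\delta G=\delta(G-\overline G)+\delta\overline G$ is negligible by Lemma 2, (R1) and (R2). So is the double sum, by (R1).

With probability tending to one, all arguments of $L$ move by at most $1$. Terms with $I_j(x)=0$ then contribute nothing to $\rho(x)$. As $L$ has bounded second derivatives, $|\rho(x)|\le O_p(\delta^2)\,Q(x)$ uniformly in $x$. Also $\sup Q\le h^{-q}n^{-1}\sum_j(1+R_j^2)=O_p(h^{-q})$. Together with Lemma 1, this gives
$$\sup_{\mathcal X}|\rho|=O_p\Big(\frac1{nh^{q+2}}\Big),\qquad\sum_i|w_i|H_i\,|\rho(X_i)|=O_p\Big(\frac{\sqrt N}{nh^2}\Big).$$
Both are $o_p(1)$ by (6.2), so $\rho$ is negligible by (R3).

Since $\overline G_{U,L}=F_U$, Lemma 2 now shows that $\widehat G_S-F_S$ and $\widehat G_R-F_R$ are negligible. By (D3)(ii) and (R2), so is $\widehat G_R-gF_S$. Apply (R4) with $u=gF_S$ and $v=F_S$. $\Box$

**Step 3: Replacing the fitted scores by the true ones.** Let $(T,\pi,m)$ be either $(D,p,m_1)$ or $(1-D,1-p,m_0)$. The score $\Psi$ is the difference of the two corresponding values of $m+T(Y-m)/\pi$. Put $\alpha=1/\widehat\pi-1/\pi$ and $\beta=\widehat m-m$. By Lemma 3 and (R4), $\alpha$ is negligible with $H=1+|Y|$, and $\beta$ is negligible with $H=1$. Multiplying out gives
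$$\Big\{\widehat m+\frac{T(Y-\widehat m)}{\widehat\pi}\Big\}-\Big\{m+\frac{T(Y-m)}\pi\Big\}=T(Y-m)\,\alpha+\Big(1-\frac T\pi\Big)\beta-T\alpha\beta .$$
Evaluate this at $W_i$, multiply by $w_i$, and sum. By (C2) and (D2), $T(Y-m)$ and $1-T/\pi$ are residuals for the respective choices of $H$. Hence the first two sums are $o_p(1)$ by (c). The third is $o_p(1)$ by (b) and $2|\alpha\beta|\le\alpha^2+\beta^2$. For every combination of fits, therefore,
$$\sum_iw_i(\widehat\Psi_i-\Psi_i)=o_p(1).\tag{6.4}$$

**Step 4: The limit with known nuisance functions.** What remains is the classical calculation for a Nadaraya–Watson estimator. Put $Z_i=w_i\{\Psi_i-\tau(x_1)\}$ and $\widehat f=N^{-1/2}\sum_iw_i$. By (6.4),
$$\sqrt N\{\widehat\tau(x_1)-\tau(x_1)\}=\widehat f^{\,-1}\Big\{\sum_iZ_i+o_p(1)\Big\}.\tag{6.5}$$
Dominated convergence gives $E\widehat f\to f(x_1)>0$, and (6.1) gives $\operatorname{Var}\widehat f=O(1/N)$. Thus $\widehat f\to f(x_1)$ in probability.

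The function $\lambda=\{\tau-\tau(x_1)\}f$ is bounded on $\mathbb R^k$, vanishes at $x_1$, and has $s_1$ continuous derivatives near $x_1$. So for all $y\in\mathbb R^k$, $\lambda(x_1+y)$ is within $C|y|^{s_1}$ of a polynomial in $y$ of degree below $s_1$ with no constant term. By (A1) and (A2),
$$\sum_iEZ_i=\sqrt N\int K(u)\,\lambda(x_1+h_1u)\,du=O(\sqrt N\,h_1^{s_1})\to0 .$$
By (D1) and dominated convergence,
$$\sum_iEZ_i^2=\int K^2(u)\,\big([\sigma_1^2+\{\tau-\tau(x_1)\}^2]f\big)(x_1+h_1u)\,du\to\sigma_1^2(x_1)f(x_1)\int K^2 .$$
Finally, (D1) and (6.1) give $\sum_iE|Z_i|^{2+\kappa}\le CN^{-\kappa/2}\to0$.

For each $n$ the $Z_i$ are independent and identically distributed. Lyapunov's theorem, or Chebyshev's inequality if $\sigma_1^2(x_1)=0$, therefore gives
$$\sum_iZ_i\xrightarrow{d}\mathcal N\Big(0,\ \sigma_1^2(x_1)f(x_1)\int K^2\Big).$$
In particular $\sum_iZ_i=O_p(1)$, so $\widehat f$ may be replaced by $f(x_1)$ in (6.5). Both assertions of Theorem 1 follow. $\Box$

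### 6.3 Two Examples for Remark 1

These examples are not used in the proof. Let $X$ be uniform on $[-1,1]^2$, and take $k=1$, $x_1=0$, $p\equiv1/2$, $Y(0)=0$ and $h_1=n^{-1/2}$. Let $K$ be a smooth symmetric density supported in $[-1,1]$, so that $s_1=2$. Take the nuisance functions as known, that is, use parametric models with a single element. Both examples satisfy the conditions listed by YGZ.

*Smoothness of $\tau$ cannot be omitted.* Let $Y(1)=|X_1|^{1/4}+\epsilon$, with $\epsilon$ an independent standard normal variable. Then $\sum_iZ_i$ has bounded variance, and its mean is a positive multiple of $\sqrt N\,h_1^{1/4}=n^{1/8}$. Hence $\sqrt N\{\widehat\tau(0)-\tau(0)\}$ diverges in probability.

*An unconditional $2+\kappa$ moment is not enough.* Given $X$, let $Y(1)$ take each of the values $\pm1/|X_1|$ with probability $X_1^2/2$, and the value $0$ otherwise. Then $\Psi=2DY(1)$, $\tau\equiv0$, $\sigma_1^2\equiv2$ and $E|\Psi|^{5/2}<\infty$. The probability that some observation with $|X_{1i}|\le h_1$ has a nonzero outcome is at most $nh_1^3\to0$. Thus $\widehat\tau(0)=\tau(0)$ with probability tending to one, although $V_1(0)>0$.
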